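\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\su}{\mathbf u}
\newcommand{\sr}{\mathbf r}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\MCal}{\mathcal{M}}
\newcommand{\ACal}{\mathcal{A}}
\newcommand{\VCal}{\mathcal{V}}
\newcommand{\hP}{\widehat P}
\newcommand{\hy}{\widehat{\mathbf y}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\sign}{\operatorname{sign}}

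\title{\bf Near-Optimal Sample Complexity for the\\
Finite-Sum Bellman Optimality Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A motivating example for convex composition optimization is a Bellman equation whose transition matrix is the average of $m$ black-box simulators. We determine the sample complexity of the optimal control version of this problem up to logarithmic factors. For discount factor $\gamma$, a randomized algorithm computes the optimal value function of any finite Markov decision process to accuracy $\epsilon$ from $\widetilde O(m+\sqrt{m/(1-\gamma)})$ evaluations of the component maps. The numbers of states and actions and $1/\epsilon$ enter only through logarithms, and no Jacobians or transposed products are used. We prove a matching lower bound for all randomized algorithms, on instances of polynomial size. In particular, $\widetilde\Theta(1/\sqrt{1-\gamma})$ applications of the Bellman optimality operator for $Q$-functions are necessary and sufficient. Value iteration and its momentum variants need $\Omega(1/(1-\gamma))$.
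\end{abstract}

\section{Introduction}\label{sec:introduction}
We study the following convex composition problem:
\begin{equation}\label{prob:main}
\min_{\x\in\br^d}\ \Phi(\x)=f\Big(\frac1m\sum_{j=1}^m g_j(\x)\Big)+\frac{1-\gamma}{d}\,\one^\top\x,
\qquad g_j(\x)=(E-\gamma P_j)\x-\sr_j .
\end{equation}
Here $P_j$ and $\sr_j$ are the transition matrix and reward vector of the $j$th simulator of a Markov decision process (MDP) with $d$ states. Their rows are indexed by state--action pairs, $(E\x)_{sa}=x_s$, and $f(\y)=\max_{s,a}(-y_{sa})$. Up to an additive constant, the minimizer of~\eqref{prob:main} is the solution of the Bellman optimality equation of the averaged MDP. We write $H=1/(1-\gamma)$ for the horizon.

Lin, Fan, Wang and Jordan~\cite{Lin} motivated convex composition optimization by these inner maps in the case of a fixed policy. For smooth compositions with $m$ inner and $n$ outer terms they obtained the sample complexity $O((m+n)\log(1/\epsilon)+1/\epsilon^3)$, and they asked for a lower bound. Xu and Xu~\cite{Xu} reduced the second term to $1/\epsilon^{2.5}$. Zhang and Lan~\cite{Zhang} obtained $O(1/\epsilon^2)$ for a class that allows nonsmooth convex outer functions. These methods sample Jacobians as well as values. In~\eqref{prob:main}, one Jacobian reveals all of $P_j$, so a simulator is a black box only if we are restricted to the values $g_j(\x)$. We adopt that restriction.

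Value iteration then costs $\widetilde O(mH)$ samples. Considerable effort has gone into accelerating it as one accelerates gradient descent. Momentum replaces $H$ by $\sqrt H$ when evaluating a reversible chain~\cite{Goyal}. For general MDPs, however, every method whose steps lie in the span of the observed residuals needs $\Omega(H)$ iterations~\cite{Goyal,Lee}. Variance reduction takes another route, combining a few exact products with many simulated transitions~\cite{Sidford,Jin24}. The best trade-off we know of uses $\widetilde O(1+H/h)$ exact products and $\widetilde O(h^2)$ transitions per state--action pair, for a parameter $h$~\cite{Jin25}; see Table~\ref{Tab:main}. Lower bounds without a span condition are known for general linear systems~\cite{Derezinski}, but their hard instances are not Bellman equations. By comparison, smooth convex finite sums with condition number $\kappa$ are known to have complexity $\widetilde\Theta(m+\sqrt{m\kappa})$~\cite{Allen,Woodworth}. This leaves a basic question:
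\begin{quote}
\textsf{\emph{How many simulator calls does optimal control require, as a function of $m$ and the horizon?}}
\end{quote}
We show that the answer is $\widetilde\Theta(m+\sqrt{mH})$. The accelerated rate of convex optimization is therefore attainable for every MDP, and no randomized algorithm improves on it by more than logarithmic factors. To our knowledge both statements are new even for $m=1$.

Section~\ref{Sec:prelim} sets up the model and Section~\ref{Sec:algorithm} gives the algorithm. Section~\ref{Sec:sample} states the two bounds and explains the ideas behind them. Full proofs are in the Appendix.

\begin{table}[t]
\centering\small
\caption{Evaluations of the maps $g_j$, up to logarithmic factors. The bounds of~\cite{Sidford,Jin24,Jin25} were stated for exact products and simulated transitions. We convert them by charging $m$ samples per product and simulating transitions with Lemma~\ref{Lemma:draw}.}\label{Tab:main}
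\begin{tabular}{|l|l|}\hline
 & Sample complexity\\ \hline
Value iteration, with or without anchoring~\cite{Lee} & $mH$\\ \hline
Variance-reduced value iteration~\cite{Sidford} & $m+H^3$\\ \hline
Truncated variance-reduced value iteration~\cite{Jin24} & $m+H^2$\\ \hline
Sample reuse~\cite{Jin25} & $m+(mH)^{2/3}$\\ \hline
\textbf{This paper, upper and lower bound} & $m+\sqrt{mH}$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{Sec:prelim}
\textbf{Notation.} Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm. Inequalities, absolute values, squares and square roots of vectors are taken entrywise. There are $N$ state--action pairs, and every state has at least one action. The map $\MCal:\br^N\to\br^d$ is given by $(\MCal\y)_s=\max_a y_{sa}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota=\log(8mNH/(\epsilon\delta))$, where $\delta$ is the failure probability.

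\textbf{Goals in optimal control:} Our only requirement is that each simulator be an MDP.
\begin{assumption}\label{Assumption:main}
We have $\gamma\in(0,1)$, each $P_j\in\br^{N\times d}$ is row-stochastic, and each $\sr_j$ lies in $[0,1]^N$.
\end{assumption}
Let $P$ and $\sr$ be the averages of the $P_j$ and the $\sr_j$. The Bellman operator $T\x=\MCal(\sr+\gamma P\x)$ is a monotone $\gamma$-contraction. Its fixed point $\x^*$ is the optimal value function, and $\|\x^*\|\le H$.
\begin{definition}
A vector $\x$ is an $\epsilon$-solution if $\|\x-\x^*\|\le\epsilon$.
\end{definition}
This criterion agrees with the optimality gap in~\eqref{prob:main} up to polynomial factors. In one direction, $\Phi$ is $2$-Lipschitz. In the other, let $\x'=\x+H\max_s(T\x-\x)_s\,\one$. Then $\x'\ge T\x'$, so $\x'\ge\x^*$, and $\|\x'-\x^*\|\le\one^\top(\x'-\x^*)=dH(\Phi(\x)-\Phi(\x^*))$.

One \emph{sample} is the vector $g_j(\x)\in\br^N$, for an index $j$ and a point $\x$ chosen by the algorithm. The algorithm knows $\gamma$ and the sets of states and actions. Arithmetic is exact, and only samples are counted. Once $\sr_j=-g_j(0)$ is known, one sample gives $P_j\x$ and $m$ samples give $P\x$. For $m=1$, a sample is equivalent to one application of the Bellman optimality operator $Q\mapsto\sr+\gamma P\MCal Q$.

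\section{Algorithm}\label{Sec:algorithm}
The algorithm first builds sparse models of $P$, and then uses them to solve a sequence of problems with a shorter horizon.

\textbf{Building a model.} Fix $j$ and parameters $B$ and $q$. A \emph{trial} generates, for each state $t$, an independent unit-rate Poisson process on $(0,B]$. Each of its points $e$ receives the label $t$ and an independent uniform sign vector $\chi(e)\in\{\pm1\}^q$. Let row $t$ of $V\in\br^{d\times q}$ be the sum of $\chi(e)/e$ over the points labelled $t$. We compute $P_jV$ with $q$ samples. If the signs of row $(s,a)$ of $P_jV$ equal $\chi(e)$ for exactly one point $e$, the trial returns the label of $e$ for the pair $(s,a)$. Otherwise it fails for that pair.

A \emph{draw} picks $j$ uniformly and runs several independent trials with this $j$. It assigns to each pair the first label returned for it, or state $1$ if there is none. By Lemma~\ref{Lemma:draw}, a draw simulates one transition from every pair at polylogarithmic cost. A \emph{model} $\hP$ is the empirical transition matrix of $k$ independent draws. Different rows of a model may be strongly dependent.

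\textbf{Using the models.} Let $h=4^J$ with $J\ge1$. Given a center $\w$, an epoch approximates the fixed point of
\begin{equation}\label{Def:U}
U\x=\tfrac1h\w+(1-\tfrac1h)T\x=\MCal(\bb+\beta P\x),\qquad
\bb=\tfrac1hE\w+(1-\tfrac1h)\sr,\quad \beta=(1-\tfrac1h)\gamma .
\end{equation}
It does so by repeated \emph{sweeps}. A sweep computes $P\x$ at a reference point $\x$. Then, for $l=J,\dots,1$, it solves
\begin{equation}\label{Update:main}
\hy_l=\alpha_l\hy_{l+1}+(1-\alpha_l)\,\MCal\big(\bb+\beta P\x+\beta\hP(\hy_l-\x)\big),
\qquad \alpha_J=0,\quad \alpha_l=4^{-l}\ \ (l<J),
\end{equation}
with a separate model $\hP$ for each $l$. Equation~\eqref{Update:main} is the Bellman equation of a known MDP, so solving it takes no samples.

\begin{algorithm}[t]
\caption{Multiscale Variance-Reduced Value Iteration}\label{Algorithm:main}
\begin{algorithmic}
\STATE \textbf{Input:} numbers $S$ of epochs, $I$ of sweeps and $J$ of levels, model size $k$, grid width $\Delta$.
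\STATE \textbf{Initialization:} compute all $\sr_j$, build independent models $\hP_{i,l}$ for $i\le I$ and $l\le J$, and set $\w=0$.
\FOR{each of $S$ epochs}
\STATE Define $\bb$ and $\beta$ by~\eqref{Def:U}, and set $\x=0$.
\FOR{$i=1,\dots,I$}
\STATE Compute $P\x$.
\STATE For $l=J,\dots,1$, solve~\eqref{Update:main} with $\hP=\hP_{i,l}$.
\STATE Set $\x=\hy_1$.
\ENDFOR
\STATE Draw $\omega$ uniformly from $[0,1]$. Let $\w$ be $\x$ with each entry rounded down to the grid $\Delta(\omega+\mathbb Z)$.
\ENDFOR
\STATE \textbf{Output:} $\w$.
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. The draw is a Poisson variant of the perfect sampling sketch of Jayaram and Woodruff~\cite{Jayaram}. The estimate $P\x+\hP(\cdot-\x)$ is that of~\cite{Sidford}, and correcting an approximate model by exact products also appears in~\cite{Rakhsha}. Shortening the horizon and reusing samples across epochs follows~\cite{Jin25}; we justify the reuse by the random rounding of Saks and Zhou~\cite{Saks}. The new element is the sweep through the horizons $4^J,\dots,4$. It lets models of size $\widetilde O(h)$, in place of $\widetilde O(h^2)$, solve a problem of horizon $h$ to high accuracy, whatever the dependence between their rows.

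\section{Sample Complexity}\label{Sec:sample}
Our two main results are as follows.
\begin{theorem}\label{Theorem:upper}
Let Assumption~\ref{Assumption:main} hold and let $\epsilon,\delta\in(0,1)$. With the parameters in~\eqref{Def:parameters}, Algorithm~\ref{Algorithm:main} returns an $\epsilon$-solution with probability at least $1-\delta$. The number of samples it uses is
\[
O\Big(m\,\iota^2+\sqrt{\frac{m}{1-\gamma}}\;\iota^8\Big).
\]
\end{theorem}
\begin{theorem}\label{Theorem:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge1$, $H\ge2$ and $\epsilon\le1/(4m)$. Suppose a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance that satisfies Assumption~\ref{Assumption:main} and has $N\le H^{C_0}$. Then its worst-case number of samples is at least
\[
c_0\Big(m+\frac{\sqrt{mH}}{\log^2H}\Big).
\]
This remains true if $\x^*$ need only be approximated up to an additive constant.
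\end{theorem}

\begin{remark}
The polynomial bound on $N$ in Theorem~\ref{Theorem:lower} ensures that the two theorems match up to powers of $\log(mH/\epsilon)$. Lin et al.~\cite{Lin} sought a cost that is linear in the number of components up to logarithms. For optimal control this is achievable when $m\ge H$, and is impossible when $m$ is polynomially smaller than $H$.
\end{remark}

\begin{remark}
The correctness proof of Algorithm~\ref{Algorithm:main} holds for every $J$. Hence, given a generative model, $\widetilde O(1+H/h)$ exact products and $\widetilde O(h)$ transitions per pair suffice for any $h\le H$. This improves the number of transitions in~\cite{Jin24,Jin25} quadratically.

The law of total variance~\cite{Azar} suggests such a gain when the reference point has a small Bellman residual. The difficulty is that the solution of a sampled model need not have a small residual. We maintain a weaker property: at every time scale $\tau\le h$, the reference point is within $\rho\sqrt\tau$ of a vector with residual $\rho/\sqrt\tau$. This property still bounds the total variance, and each sweep halves $\rho$.
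\end{remark}

\begin{remark}
In the hard instance, the controller must cross $L\approx\sqrt{H/m}$ stages, each containing many long corridors. In a wrong corridor every action has a small probability of leaking out. In the right one, each step offers one safe action among many. Finding the safe actions by sampling costs about the corridor length, $H/L$. A query designed for a given corridor does detect its leaks, but the corridors overlap so heavily that it can serve only a tiny fraction of them. The stages must therefore be solved in order, at a cost of $\Omega(m)$ each. Both $H/L$ and $mL$ are about $\sqrt{mH}$.
\end{remark}

\section{Conclusions}
The finite-sum Bellman optimality equation has black-box sample complexity $\widetilde\Theta(m+\sqrt{m/(1-\gamma)})$. Our results concern samples rather than running time. The logarithmic factors are not optimized, and we have not tested the algorithm numerically. We leave open whether products with $P_j^\top$ can lower the complexity.

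\section*{APPENDIX}
\subsection*{A. The upper bound}

\begin{lemma}\label{Lemma:draw}
For every $\delta_0\in(0,1/2)$, a draw can be implemented with $O(\log^3(d/\delta_0))$ samples so that, for each pair, the law of the assigned state is within total variation distance $\delta_0$ of the corresponding row of $P$.
\end{lemma}
\begin{proof}
Take $B=(d/\delta_0)^C$ for a large absolute constant $C$, and $q=\lceil3\log_2B\rceil$. Fix $j$ and a row $p$ of $P_j$. Give a point $e$ with label $t$ the \emph{position} $\bar e=e/p_t\in(0,\infty]$. The corresponding row of $P_jV$ is $Y=\sum_e\chi(e)/\bar e$.

Call $e$ a \emph{core} point if $\bar e\le B$. The core positions with label $t$ form a Poisson process of rate $p_t$ on $(0,B]$. Hence all core positions together form a unit-rate process, and their labels are i.i.d.\ with law $p$, independent of the positions and signs. Define an \emph{ideal} trial by discarding the other points, so that $Y$ is replaced by the sum $Y^0$ over the core. The point selected by an ideal trial depends only on positions and signs. Conditionally on success, its label therefore has law exactly $p$.

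With probability $\exp(-1)/(3\log B)$, exactly one position lies in $(0,1]$ and it is below $1/(3\log B)$. Condition on this event. The sum of $1/\bar e$ over the remaining core points has mean $\log B$, so it is at most $2\log B$ with probability at least $1/2$. In that case the first point determines every sign of $Y^0$. Another core point shares its sign vector with probability at most $B2^{-q}\le1/4$. So an ideal trial succeeds with probability $\Omega(1/\log B)$.

We now compare the real and ideal trials. Each coordinate of $Y-Y^0$ has mean zero and variance at most
\[
\sum_{t:\,p_t>0}\int_{p_tB}^\infty\frac{p_t^2}{x^2}\,dx=\frac1B .
\]
Extend the core process from $(0,B]$ to $(0,\infty)$. This changes a coordinate of $Y^0$ by a centered variable of variance $1/B$. The resulting variable has characteristic function
$\exp(-\int_0^\infty(1-\cos(u/x))\,dx)=\exp(-\pi|u|/2)$, so it is Cauchy and has a bounded density. Chebyshev's inequality at the threshold $B^{-1/3}$ now gives $\BP(\sign Y\ne\sign Y^0)=O(qB^{-1/3})$. The probability that some non-core point has sign vector $\sign Y^0$ is at most $dB2^{-q}\le1/B$. Outside these two events the trials agree.

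Run $O(\log B\log(1/\delta_0))$ trials, enough that all ideal trials fail with probability at most $\delta_0/2$. Some real trial differs from its ideal version with probability $O(B^{-1/3}\log^3B)\le\delta_0/2$. Averaging over $j$ proves the claim.
\end{proof}

Fix an epoch. Let $\su^*$ be the fixed point of $U$, and write $\res(\z)=\|U\z-\z\|$.
\begin{definition}
A \emph{$\rho$-ladder} for $\x$ is a sequence $\x=\x_0,\x_1,\dots,\x_J=\su^*$ such that
\begin{equation}\label{Def:ladder}
\|\x_l-\x_{l+1}\|\le\rho\,2^{l}\quad\text{and}\quad\res(\x_l)\le\rho\,2^{-l}\qquad(0\le l<J).
\end{equation}
\end{definition}
Every member of a $\rho$-ladder is within $\rho2^J$ of $\su^*$. Consider a sweep whose reference point has a $\rho$-ladder $(\x_l)$. Let $\y_l$ solve the exact version of~\eqref{Update:main}:
\begin{equation}\label{Def:y}
\y_l=\alpha_l\hy_{l+1}+(1-\alpha_l)U\y_l\qquad(1\le l\le J).
\end{equation}
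In particular $\y_J=\su^*$. The \emph{chain} at level $l$ is the sequence
\[
\x_0,\ \x_1,\ \dots,\ \x_J=\y_J,\ \y_{J-1},\ \dots,\ \y_l .
\]
It has at most $2J$ increments. Let $\eta=1/((616J)^2h)$. We call the model $\hP$ used at level $l$ \emph{accurate} if every increment $\e$ of this chain satisfies
\begin{equation}\label{Def:accurate}
|(\hP-P)\e|\le\sqrt{\eta\,\widehat V(\e)}+\eta\|\e\|\one,
\qquad\text{where }\widehat V(\e)=\hP(\e^2)-(\hP\e)^2 .
\end{equation}

\begin{lemma}\label{Lemma:level}
Suppose $(\x_n)$ is a $\rho$-ladder, the vectors $\y_l,\dots,\y_J$ satisfy the inequalities~\eqref{Def:ladder} at the indices $l,\dots,J-1$, and the model at level $l$ is accurate. Then $\|\hy_l-\y_l\|\le\rho2^l/22$.
\end{lemma}
\begin{proof}
Write $\y=\y_l$, $\alpha=\alpha_l$, $\beta'=(1-\alpha)\beta$, $\tau=4^l$ and $R=\rho2^J$. Define
\[
\Gamma=E(U\y)-\bb-\beta P\y,\qquad \zeta=(\hP-P)(\y-\x).
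\]
Then $\Gamma\ge0$, and every state has an action at which $\Gamma$ vanishes. Subtracting~\eqref{Def:y} from~\eqref{Update:main} gives
\[
\hy_l-\y=\MCal\big((1-\alpha)(\beta\zeta-\Gamma)+\beta'\hP(\hy_l-\y)\big).
\]
So $\hy_l-\y$ is the optimal value function of an MDP with transitions $\hP$ and discount $\beta'$. For each state $s$,
\begin{equation}\label{eq:occupancy}
(\hy_l-\y)_s=(1-\alpha)\max_\mu\,\langle\mu,\beta\zeta-\Gamma\rangle,
\end{equation}
where $\mu\in\br^N_+$ ranges over the discounted occupancy measures of stationary policies started at $s$ in this MDP.

Fix such a $\mu$. Its total mass is $1/(1-\beta')\le\tau$, and $\langle\mu,(E-\beta'\hP)\f\rangle=f_s$ for every $\f\in\br^d$. Consequently,
\begin{equation}\label{eq:flow}
|\langle\mu,(E-c\hP)\f\rangle|\le2\|\f\|\qquad\text{for all }c\in[\beta',1].
\end{equation}
Denote the chain by $\z_0=\x,\z_1,\dots$, ending at $\y$, and put $\e_n=\z_n-\z_{n-1}$. The ladder inequalities give
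\begin{equation}\label{eq:chain}
\|\z_n-\y\|\le2R,\qquad \|\e_n\|\le R,\qquad \tau\res(\y)\le R,\qquad
\tau\|\e_n\|\max\{\res(\z_{n-1}),\res(\z_n)\}\le\tau\rho^2\le R^2 .
\end{equation}
Set
\[
G=\langle\mu,\Gamma\rangle,\qquad Z_n=\langle\mu,|(\hP-P)\e_n|\rangle,\qquad Z=\sum_nZ_n,\qquad W=R+G+Z.
\]
We bound $Z$ by a small multiple of $W$.

\emph{Slack.} Let $\sigma(\z)=E\z-\bb-\beta P\z$. We have $\sigma(\y)\le\Gamma+\res(\y)\one$ and
\[
\sigma(\z_n)=\sigma(\y)+(E-\beta\hP)(\z_n-\y)+\beta(\hP-P)(\z_n-\y).
\]
Since $\y-\z_n$ is a sum of increments, \eqref{eq:flow} and~\eqref{eq:chain} give $\langle\mu,\sigma(\z_n)\rangle\le(G+R)+4R+Z\le5W$. Because $U$ is a maximum over actions, $\sigma(\z)\ge-\res(\z)\one$. Hence $|\sigma(\z)|\le\sigma(\z)+2\res(\z)\one$, and
\begin{equation}\label{eq:slack}
\langle\mu,|\sigma(\z_n)|\rangle\le5W+2\tau\res(\z_n).
\end{equation}

\emph{Variance.} We have
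\[
(E-\hP)\e_n=\sigma(\z_n)-\sigma(\z_{n-1})-(1-\beta)P\e_n-(\hP-P)\e_n .
\]
The mass of $\mu$ is at most $1/(1-\beta)$. Thus~\eqref{eq:chain} and~\eqref{eq:slack} imply
\[
\|\e_n\|\,\langle\mu,|(E-\hP)\e_n|\rangle\le10RW+4R^2+R(R+Z_n)\le15RW .
\]
Moreover, $\widehat V(\e_n)\le(\hP-E)(\e_n^2)+2\|\e_n\|\,|(E-\hP)\e_n|$. Applying~\eqref{eq:flow} to $\e_n^2$, we obtain
\[
\langle\mu,\widehat V(\e_n)\rangle\le2R^2+30RW\le32W^2 .
\]

\emph{Sampling error.} By~\eqref{Def:accurate}, the Cauchy--Schwarz inequality and $\eta\tau\le1$,
\[
Z_n\le\sqrt{32\eta\tau}\,W+\eta\tau R\le7\sqrt{\eta\tau}\,W .
\]
Summing over $n$ gives $Z\le\nu(R+G+Z)$, where $\nu=14J\sqrt{\eta\tau}=2^{l-J}/44$. As $\nu\le1/2$,
\[
\langle\mu,|\zeta|\rangle\le Z\le2\nu(R+G)\le G+\rho2^l/22 .
\]
This holds for every $\mu$, so~\eqref{eq:occupancy} is at most $\rho2^l/22$. A policy that uses only actions with $\Gamma_{sa}=0$ has $G=0$, so~\eqref{eq:occupancy} is also at least $-\rho2^l/22$.
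\end{proof}

\begin{lemma}\label{Lemma:sweep}
Suppose the reference point has a $\rho$-ladder and all $J$ models of the sweep are accurate. Then $\hy_1,\y_1,\dots,\y_J$ is a $(\rho/2)$-ladder for the new reference point $\hy_1$.
\end{lemma}
\begin{proof}
We use downward induction on $l$, starting from $\y_J=\su^*$, which has residual zero. Let $1\le l<J$ and assume that the required inequalities hold above level $l$. Lemma~\ref{Lemma:level} gives $D:=\|\hy_{l+1}-\y_{l+1}\|\le\rho2^l/11$. With $\alpha=4^{-l}$, equation~\eqref{Def:y} and the nonexpansiveness of $U$ yield
\[
\|\y_l-\y_{l+1}\|\le D+\frac{1-\alpha}{\alpha}\res(\y_{l+1})\le\Big(\frac1{11}+\frac14\Big)\rho2^l\le\frac\rho2\,2^l .
\]
Equation~\eqref{Def:y} also gives $(1-\alpha)(\y_l-U\y_l)=\alpha(\hy_{l+1}-\y_l)$. Using the first inequality above and $\alpha\le1/4$,
\[
\res(\y_l)\le\frac{2\alpha}{1-\alpha}D+\res(\y_{l+1})\le\Big(\frac8{33}+\frac14\Big)\rho2^{-l}\le\frac\rho2\,2^{-l}.
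\]
Finally, Lemma~\ref{Lemma:level} gives $\|\hy_1-\y_1\|\le\rho/11$, and hence $\res(\hy_1)\le\rho/4+2\rho/11\le\rho/2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{Theorem:upper}:}
Let $J$ be the least positive integer with $h=4^J\ge\sqrt{mH}$. Set
\begin{equation}\label{Def:parameters}
\begin{gathered}
S=\Big\lceil\Big(1+\frac{H}{h-1}\Big)\log\frac{2H}\epsilon\Big\rceil,\qquad
\Delta=\frac{\epsilon}{4H},\qquad
\epsilon'=\frac{\delta\Delta}{4Sd},\qquad
I=J+\Big\lceil\log_2\frac{3H}{\epsilon'}\Big\rceil,\\
n_0=2SIJ^2N,\qquad
k=\Big\lceil\frac6\eta\log\frac{12n_0}\delta\Big\rceil,\qquad
\delta_0=\frac{\delta}{4kn_0},
\end{gathered}
\end{equation}
where $\delta_0$ is the tolerance of each draw.

Define \emph{ideal centers} $\bar\w_0=0,\bar\w_1,\dots,\bar\w_S$ by rounding, in each epoch, the exact fixed point $\su^*$ of~\eqref{Def:U}. They use the same shifts $\omega$ as the algorithm and do not depend on the models. Since $T$ is a $\gamma$-contraction, $\|\su^*-\x^*\|\le\theta\|\w-\x^*\|$ with $\theta=H/(H+h-1)$. As $1/(1-\theta)=1+H/(h-1)\le2H$, we get
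\[
\|\bar\w_n-\x^*\|\le\theta^nH+2H\Delta .
\]
Thus $\bar\w_S$ is an $\epsilon$-solution, and $\|\bar\w_n\|\le3H$ for all $n$.

Condition on the shifts, and consider an epoch run from an ideal center. Within this run each model is used once. The chain at its level is determined by the models used earlier in the run, so it is independent of the current model.

We use the empirical Bernstein inequality~\cite[Theorem~1]{Audibert}. It states that the mean of $k$ i.i.d.\ variables with values in an interval of length $b$ and empirical variance $v$ is within $\sqrt{2vx/k}+3bx/k$ of its expectation, with probability at least $1-3e^{-x}$. Take $b=2\|\e\|$ and $x=\eta k/6$. By Lemma~\ref{Lemma:draw}, a given row of~\eqref{Def:accurate} fails for a given increment with probability at most $3e^{-\eta k/6}+k\delta_0\le\delta/(2n_0)$. There are at most $n_0$ such events over the $S$ runs. So with probability at least $1-\delta/2$, every model is accurate in every one of these runs.

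If $\|\w\|\le3H$, then $U$ maps the ball of radius $3H$ into itself. Hence $0,\su^*,\dots,\su^*$ is a $3H$-ladder for the initial point. By Lemma~\ref{Lemma:sweep}, each run ends within $3H2^{J-I}\le\epsilon'$ of its fixed point $\su^*$.

The shift of an epoch is independent of that epoch's ideal $\su^*$. So with probability at least $1-2Sd\epsilon'/\Delta=1-\delta/2$, no entry of any ideal $\su^*$ is within $\epsilon'$ of its grid. When both good events occur, induction on the epochs shows that the centers of the algorithm equal the ideal centers. The output is then $\bar\w_S$.

It remains to count samples. We have $I,J=O(\iota)$ and $k=O(h\iota^3)$, and a draw costs $O(\iota^3)$. The total is
\[
m+mSI+O(IJk\iota^3)=O\big(m(1+H/h)\iota^2+h\iota^8\big),
\]
and $\sqrt{mH}\le h\le4\sqrt{mH}$. \hfill$\square$

\subsection*{B. The lower bound}
The notation of this part is independent of Part A. We assume that $H$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $H\to\infty$, uniformly in $m$. Put
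\[
\Lambda=\lceil\log_2H\rceil,\quad
L=\Big\lfloor\frac{\sqrt{H/m}}{\Lambda^2}\Big\rfloor,\quad
w=40(L+1)\Lambda,\quad
\lambda=\frac1{w\Lambda},\quad
\ell=mw\Lambda^2,\quad
A=\lceil H^{14}\rceil,\quad
M=\lceil H^{10}\rceil .
\]
We also assume $L\ge3$. The remaining cases are treated at the end. Then $m,w\le H$ and $L(\ell+2)=O(H/\Lambda)=o(H)$.

Let $\Omega=\{1,\dots,w^2\}$, and let $\VCal$ be a linear space of functions on $\Omega$. A set $D\subseteq\Omega$ \emph{covers} a point $z$ if $f(z)^2\le\sum_{t\in D}f(t)^2$ for all $f\in\VCal$. We say that $\VCal$ \emph{isolates} $D$ if $D$ covers no point outside $D$. Isolation is preserved when $\VCal$ grows.

\begin{lemma}\label{Lemma:sets}
There are sets $D_1,\dots,D_A\subseteq\Omega$ of size $w$ such that $|D_i\cap D_{i'}|\le\Lambda$ for $i\ne i'$, and every space of dimension at most $L+1$ isolates at most $2H^{-5}A$ of them.
\end{lemma}
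\begin{proof}
Choose the sets independently and uniformly. Two of them share at least $\Lambda$ points with probability at most $\binom w\Lambda w^{-\Lambda}\le1/\Lambda!=o(A^{-2})$. So the first property holds with probability $1-o(1)$.

Let $k=L+1$ and fix $\VCal$ of dimension at most $k$. We use leverage scores as in~\cite{Cohen}. For a set $F$, the scores $\sup_{f\in\VCal}f(z)^2/\sum_{t\in F}f(t)^2$, with $z\in F$ and $0/0=0$, sum to at most $k$. A point whose score is at most $1/2$ is covered by the rest of $F$. Taking $F$ uniform of size $8k+1$ shows that a uniform $8k$-set fails to cover a uniform outside point with probability less than $1/4$. By Markov's inequality, with probability at least $1/2$ it covers at least half of the outside points, and hence more than $w$ points. In that case no $w$-set containing it is isolated. A uniform $w$-set can be generated by taking the union of $w/(8k)=5\Lambda$ independent $8k$-sets and padding it at random. It is therefore isolated with probability at most $2^{-5\Lambda}\le H^{-5}$.

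We now make this estimate uniform in $\VCal$. Describe $\VCal$ by a map $\phi:\Omega\to\br^k$ whose coordinates span it. Then $D$ covers $z$ exactly when
\[
\sum_{t\in D}\phi(t)\phi(t)^\top-\phi(z)\phi(z)^\top\succeq0 .
\]
This is decided by the signs of the $k$ nonleading coefficients of the characteristic polynomial. Each is a polynomial of degree at most $2k$ in the $v=kw^2$ entries of $\phi$. By Warren's theorem~\cite{Warren}, in the form given in~\cite{Goldberg}, $s\ge v$ polynomials of degree at most $b$ in $v$ variables have at most $(8ebs/v)^v$ sign patterns. So any $n$ sets admit at most $\mathcal G(n)=(16ekn)^v$ patterns of isolation.

By the Vapnik--Chervonenkis inequality~\cite{Vapnik}, the probability that for some $\VCal$ the isolated fraction exceeds its expectation by more than $H^{-5}$ is at most $4\mathcal G(2A)\exp(-AH^{-10}/8)$. Since $v\le H^3$, this is $o(1)$.
\end{proof}

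The next lemma shows that one safe action can be hidden among many leaking ones, even from adaptive and exact measurements.
\begin{lemma}\label{Lemma:hide}
Let $\xi_1,\dots,\xi_M$ be i.i.d.\ centered Gaussian vectors, possibly degenerate. Independently, let $a_1,\dots,a_M$ be i.i.d.\ uniform on a finite set $\ACal$ of vectors. Under $\BP_0$ let $\theta_u=\xi_u+a_u$ for all $u$. Under $\BP_u$, replace the single shift $a_u$ by $0$.

A procedure adaptively chooses a bounded number of linear functionals $f_t$ and observes $f_t(\theta_u)$ for all $u$. Suppose that, on every run, some $a\in\ACal$ is \emph{quiet}: $f(a)^2\le\operatorname{Var}f(\xi_1)$ for every fixed $f$ in the span of the functionals observed on that run. Then the laws of the transcript under $\BP_0$ and $\frac1M\sum_u\BP_u$ are within total variation distance $|\ACal|/\sqrt M$.
\end{lemma}
\begin{proof}
We may fix the internal randomness of the procedure. By Gram--Schmidt with respect to the covariance of $\xi_1$, we may assume that each $f_t$ is uncorrelated with its predecessors and has variance $1$ or $0$. Given the shifts and the past, the observations $y_{t,u}$ are independent $\mathcal N(f_t(a_u),1)$ in the first case, and equal $f_t(a_u)$ in the second.

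For a given transcript, let $p_a(y_u)$ be the product over $t$ of the corresponding normal densities and indicators when the shift is $a$. Let $\bar p$ be the average of $p_a$ over $\ACal$. The transcript has density $\prod_u\bar p(y_u)$ under $\BP_0$. Under $\BP_u$, the $u$th factor becomes $p_0(y_u)$.

If $a$ is quiet, then $f_t(a)=0$ at the steps of variance $0$. Taking $f=\sum_tf_t(a)f_t$ also shows that $\sum_tf_t(a)^2\le1$. In particular $p_0>0$ implies $\bar p>0$. So $X_u=p_0(y_u)/\bar p(y_u)$ is the likelihood ratio of $\BP_u$ to $\BP_0$. For $u\ne u'$, the product $X_uX_{u'}$ is the likelihood ratio for removing both shifts. Hence $\BE_0X_u=\BE_0X_uX_{u'}=1$.

For $a\in\ACal$, define
\[
Y_a=\exp\Big(-\sum_tf_t(a)y_{t,u}-\frac12\sum_tf_t(a)^2\Big),
\]
with sums over the steps of variance $1$. Under $\BP_u$ this is the final value of a martingale with mean $1$. If $a$ is quiet, then $p_0(y_u)/p_a(y_u)\le eY_a$, almost surely under $\BP_u$. Since $\bar p\ge p_a/|\ACal|$ and some $a$ is quiet, $X_u\le e|\ACal|\sum_aY_a$. Thus $\BE_0X_u^2=\BE_uX_u\le e|\ACal|^2$. The total variation distance is
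\[
\frac12\,\BE_0\Big|\frac1M\sum_uX_u-1\Big|\le\frac12\sqrt{\frac{e|\ACal|^2}M}\le\frac{|\ACal|}{\sqrt M}.\qedhere
\]
\end{proof}

\textbf{The hard instance.} Let $p=\ell A^2+1$. A \emph{line} is a pair $\pi=(v,i)\in\Pi=\mathbb Z_p^2\times\{1,\dots,A\}$. It has \emph{direction} $i$ and vertices $\pi(n)=v+n(i,i^2)$ for $0\le n\le\ell$. Suppose $n\le\ell$ steps with directions $i_1,\dots,i_n$ add up to $n(i,i^2)$ modulo $p$. Then they do so over the integers, which forces $\sum_r(i_r-i)^2=0$. So a walk that leaves a line never returns to it. This use of convex position to obtain unique paths is borrowed from Hesse~\cite{Hesse}.

Fix $\pi_0\in\Pi$, and draw $\pi_1,\dots,\pi_L$ independently and uniformly from $\Pi$. The states are an absorbing sink, the \emph{hubs} $(c,b)$ for $0\le c\le L$ and $b\in\Pi$, and the tuples
\[
(c,b,n,v,z),\qquad 1\le c\le L,\quad b\in\Pi,\quad 0\le n\le\ell,\quad v\in\mathbb Z_p^2,\quad z\in\Omega .
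\]
We call $c$ the stage and $n$ the layer. The tuples with a given $(c,b)$ form a \emph{gadget}. Those with a given $(c,b,n,v)$ form a \emph{cell}, which we identify with $\Omega$. The actions are as follows; the first three kinds are deterministic and identical in all simulators.
\begin{enumerate}
\item Every state may move to the sink. This earns reward $1$ at the hub $(0,\pi_0)$. All other rewards are $0$.
\item A hub $(c,b)$ with $c\ge1$ may move to any state in layer $0$ of gadget $(c,b)$.
\item For each line $\pi$ of direction $i$, the states $(c,b,\ell,\pi(\ell),z)$ with $z\in D_i$ may move to the hub $(c-1,\pi)$.
\item For each gadget $(c,b)$, each line $\pi$ of direction $i$ and each $1\le n\le\ell$, there is a \emph{bundle} of $M$ actions. They are shared by the states $(c,b,n-1,\pi(n-1),z)$ with $z\in D_i$, and lead to the cell $(c,b,n,\pi(n))$. In simulator $j$, such an action has the transition vector
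\begin{equation}\label{Def:row}
\frac1w\one_{D_i}+\lambda\xi^j+\mathbb I[j=j^*]\,\lambda\Big(\one_{\{z^*\}}-\frac1w\one_{D_i}\Big).
\end{equation}
Here $\xi^j$ is a standard Gaussian vector in the space of zero-sum vectors supported on $D_i$, and $(j^*,z^*)$ is uniform on $\{1,\dots,m\}\times(\Omega\setminus D_i)$. These variables are independent and are drawn afresh for each action of each bundle.
\end{enumerate}
The last term of~\eqref{Def:row} is the \emph{leak}. Finally, we \emph{plant} each stage $c$: in each of the $\ell$ bundles of line $\pi_{c-1}$ in gadget $(c,\pi_c)$, we delete the leak of one independently and uniformly chosen action. The number of state--action pairs is at most $H^{C_0}$ for an absolute constant $C_0$.

\begin{lemma}\label{Lemma:value}
With probability $1-o(1)$, the instance satisfies Assumption~\ref{Assumption:main}, the hub $(L,\pi_L)$ has optimal value at least $7/8$, and every other hub $(L,b)$ has optimal value at most $1/8$.
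\end{lemma}
\begin{proof}
A coordinate of $\xi^j$ exceeds $\Lambda/2$ in absolute value with probability at most $2e^{-\Lambda^2/8}$, and there are $H^{O(1)}$ coordinates. Suppose none does. Then~\eqref{Def:row} is a probability vector whose entries on $D_i$ are at most $2/w$.

From $(L,\pi_L)$, the planted actions reach $(0,\pi_0)$ with certainty in $L(\ell+2)$ steps. The value of this hub is therefore at least $1-L(\ell+2)/H\ge7/8$.

Now start at a hub $(c,b)$ with $b\ne\pi_c$, and let $i$ be the direction of $\pi=\pi_{c-1}$. We bound the probability of reaching $(c-1,\pi)$ under any policy. Once the walk is at a vertex of $\pi$, it must keep direction $i$ to succeed. So its last coordinate must lie in $D_i$ at its first visit to $\pi$ and at all later layers.

If the first visit is in layer $0$, the walk must avoid $\ell$ leaks, each of probability $\lambda/m$ in the averaged MDP. This has probability at most $(1-\lambda/m)^\ell\le e^{-\Lambda}$. Otherwise the first visit results from an action of some direction $i'\ne i$. The next vertex is determined by the action, so given the past, this step lands in $D_i$ with probability at most $2\Lambda/w+\lambda$. The probability of success is thus at most
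\[
e^{-\Lambda}+\frac{2\Lambda}{w}+\lambda\le\frac1{8L}.
\]
To earn the reward from a hub $(L,b)$ with $b\ne\pi_L$, the walk must succeed in this way in one of the $L$ stages. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{Lemma:progress}
An algorithm that uses at most $K=\lfloor(L-1)m/2\rfloor$ samples outputs $\pi_L$ with probability $o(1)$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and makes exactly $K$ queries. For a cell, a simulator $j$ and a time $t$, consider the space spanned by the constant function and by the restrictions to the cell of the points sent to $g_j$ among the first $t$ queries. A line of direction $i$ in a gadget is \emph{$j$-exposed} at time $t$ if this space isolates $D_i$ for one of the line's cells in layers $1,\dots,\ell$. For a uniform line, the pair $(\pi(n),i)$ is uniform for every $n$. Lemma~\ref{Lemma:sets} therefore gives:
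\begin{equation}\label{eq:few}
\text{in each gadget, the first $L$ queries to $g_j$ make at most a fraction $2\ell H^{-5}$ of the lines $j$-exposed.}
\end{equation}
Let $\tau_c$ be the first time at which line $\pi_{c-1}$ of gadget $(c,\pi_c)$ is $j$-exposed for all $j$. Set $\tau_c=\infty$ if this never happens.

\emph{Planting is invisible before $\tau_c$.} Condition on $\pi_1,\dots,\pi_L$, and consider a run that is stopped no later than just before query $\tau_c$ is answered. Fix a bundle of line $\pi_{c-1}$ in gadget $(c,\pi_c)$, and let $i$ be its direction. Treat all other bundles as internal randomness. Let $\theta_u$ list the random parts of~\eqref{Def:row} for the $u$th action, over all $j$. Each query reveals one linear functional of every $\theta_u$, and there are at most $mw^2$ possible leaks.

For some $j$, the answered queries leave the line not $j$-exposed. So $D_i$ covers some $z\notin D_i$ for the space $\VCal$ associated with $j$ and the target cell of the bundle. For $f\in\VCal$, let $\bar f$ be its mean on $D_i$. Since $\VCal$ contains the constants,
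\[
\lambda^2(f(z)-\bar f)^2\le\lambda^2\sum_{t\in D_i}(f(t)-\bar f)^2=\operatorname{Var}\langle f,\lambda\xi^j\rangle .
\]
Queries to other simulators do not see the leak $(j,z)$ and only add independent variance. So this leak is quiet. By Lemma~\ref{Lemma:hide}, undoing the planting in this bundle changes the law of the stopped run by at most $mw^2/\sqrt M\le H^{-2}$ in total variation. Treating the bundles one at a time, undoing the planting of stage $c$ changes it by at most $\ell H^{-2}$. The last, unanswered query is a function of the earlier answers, so we may include it in the stopped run.

\emph{The stages are exposed in order.} For $1\le c<L$, let $t_c=\min\{\tau_c,\tau_{c+1},K\}$. Let $\mathcal B_c$ be the event that, at time $t_c$, line $\pi_c$ of gadget $(c+1,\pi_{c+1})$ is $j$-exposed for some $j$ that has so far received at most $L$ queries. This event is determined by the $\pi$'s and the run stopped just before query $t_c$ is answered.

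Undo the planting of stages $c$ and $c+1$. This changes $\BP(\mathcal B_c)$ by at most $2\ell H^{-2}$. In the modified instance, $\pi_c$ is uniform and independent of $\pi_{c+1}$ and of the entire unstopped run. By~\eqref{eq:few}, the event now has probability at most $2m\ell H^{-5}$. In the original instance we therefore have
\[
\sum_c\BP(\mathcal B_c)\le2L\ell\,(H^{-2}+mH^{-5})=o(1).
\]
Suppose no $\mathcal B_c$ occurs. Fewer than $m/2$ simulators ever receive more than $L$ queries. So at time $t_c$ there are more than $m/2$ indices $j$ for which the planted line of stage $c+1$ is not $j$-exposed. Each of them needs a further query, so $\tau_{c+1}>t_c+m/2$. It follows that $\tau_{c+1}>\min\{\tau_c,K\}+m/2$. By induction $\tau_L>K$, that is, $\tau_L=\infty$.

\emph{The output.} The event that $\tau_L=\infty$ and the output equals $\pi_L$ is determined by the $\pi$'s and the run stopped before query $\tau_L$ is answered. If the planting of stage $L$ is undone, the output is independent of $\pi_L$. So this event has probability at most $1/|\Pi|+\ell H^{-2}=o(1)$.
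\end{proof}

\noindent\textbf{Proof of Theorem~\ref{Theorem:lower}:}
First take two absorbing states with one action each. Either all rewards are $0$, or the first state has reward $1$ in a single uniformly chosen simulator. The difference $x^*_1-x^*_2$ is then $0$ or $H/m$, and an $\epsilon$-solution distinguishes the two cases. With $K$ samples, the laws of the transcripts differ by at most $K/m$ in total variation. Hence at least $m/3$ samples are needed. This proves the theorem when $H$ is bounded or $L<3$, because then $\sqrt{mH}/\log^2H=O(m)$.

Otherwise, suppose the algorithm always uses at most $K=\lfloor(L-1)m/2\rfloor$ samples. Run it on the hard instance, stopping it after $K$ samples if Assumption~\ref{Assumption:main} fails. Report the line $b$ whose hub $(L,b)$ has the largest estimated value. Since $\epsilon\le1/4$, Lemma~\ref{Lemma:value} shows that $b=\pi_L$ with probability at least $2/3-o(1)$. This contradicts Lemma~\ref{Lemma:progress}. So more than $K=\Omega(\sqrt{mH}/\log^2H)$ samples are needed. Both arguments use only differences between entries of the output, which gives the last assertion of the theorem. \hfill$\square$

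\end{document}
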